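# The Cost of Sparse Sampling in Skip-the-Longest-Queues: Uniform Bounds and, for Identical Servers, an Exact Heavy-Traffic Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $k$-Skip-the-$d$-Longest-Queues ($k$-SLQ-$d$) policy of Luo and Zubeldia, which routes batches of jobs to $n$ parallel queues and observes the queue lengths once every $k(n-d)$ time slots. They showed that it is delay optimal in many-server heavy traffic if the capacity slack $\epsilon$ satisfies $\epsilon k^2n^{11}\to0$. We consider heterogeneous servers with bounded arrivals and services, nondegenerate variance, and a fixed margin in the condition on $d$. We show that the mean queue length per server exceeds its resource-pooled value by $\Theta(nk)$, up to a bounded term, uniformly in $n$, $k$, $d$, and in $\epsilon$ up to a constant multiple of $n$. Under these assumptions, many-server delay optimality holds if and only if $\epsilon nk\to0$. For a fixed number of identical servers, we also find the exact asymptotics of this excess as $\epsilon\to0$ and $k\to\infty$ at arbitrary relative rates. When $\epsilon k$ has a positive finite limit, the state space does not collapse: the sorted and scaled queue lengths at sampling times converge to an exponential density on an $n$-dimensional polyhedron, which depends on $d$ only through $\gcd(n,d)$. For coprime $n$ and $d$, the limiting mean has a closed form.

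## 1. Introduction

A dispatcher that feeds many parallel servers has to trade delay against communication. Join-the-Shortest-Queue (JSQ) performs as well as a single pooled server in heavy traffic, but it reads every queue length in every time slot. Luo and Zubeldia [1] proposed a much cheaper rule, $k$-SLQ-$d$. It samples the queues, sets aside the $d$ longest, and makes $k$ Round-Robin passes over the others before sampling again.

The main theorem of [1] bounds the steady-state mean queue length per server. With $\epsilon$ the capacity slack, it shows that this mean exceeds the pooled value by at most
$$O\big(n^{9/2}\,k(n-d)\,\epsilon^{-1/2}\big).$$
This gives delay optimality when $k\in o(\epsilon^{-1/2})$ for fixed $n$, and when $\epsilon k^2\in o(n^{-11})$ for many servers. Remark 3.4 of [1] notes that state space collapse persists for $k\in o(1/\epsilon)$. In this paper we determine the true order of the excess, and for identical servers we compute it on both sides of the scale $k\asymp1/\epsilon$ and at that scale.

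The closest later work is [2], which treats a large family of policies based on periodically sampled orderings. It proves delay optimality for sampling periods in $o(\epsilon^{-1/2})$, together with an exponential limit law. For JSQ, the drift method [3] and the transform method [4] give the heavy-traffic limit, and [5] bounds the excess by a multiple of $\log(1/\epsilon)$ for fixed $n$. In the discrete-time many-server model, the exponential limit for JSQ is obtained in [6, 7] for $\epsilon=n^{1-\alpha}$ with $\alpha>4$. Stale information is known to cause herding and oscillations [8], whose amplitude is computed for a fluid model in [9]. Policies that maintain queue length estimates between updates are studied in [10, 11]. Our lower bounds concern $k$-SLQ-$d$ only, and do not apply to such policies.

### 1.1. Our contribution

We keep the model of [1] and assume that the total variance per server is bounded away from zero and infinity.

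1. For heterogeneous servers, with a fixed margin in the condition on $d$ and with $\epsilon\le n\mu_{\min}/2$, the excess lies between $c\,nk-C$ and $C\,nk$. The constants do not depend on $n$, $k$, $d$ or $\epsilon$ (Theorem 3.1).
2. Under the same assumptions, the sufficient condition $\epsilon k^2n^{11}\to0$ is replaced by the necessary and sufficient condition $\epsilon kn\to0$ (Corollary 4.1).
3. For a fixed number of identical servers, we find the excess up to a factor $1+o(1)$ whenever $\epsilon\to0$ and $k\to\infty$. We also find the limiting law of the sorted queue lengths when $\epsilon k$ has a positive or infinite limit (Theorem 3.2).
4. If in addition $\gcd(n,d)=1$, the limiting mean at the scale $k\asymp1/\epsilon$ is an explicit function of the inversion enumerator of labelled trees (Corollary 3.3).

The excess is governed by the average queue length at the moments when a server idles. We bound this quantity by combining the transform identity of [4] with a hyperbolic cosine potential, a device taken from balanced allocations [12]. We raise the potential to a high power and couple it to the skipping threshold, which removes logarithmic losses in $n$ and $\epsilon$. For the exact limit, we observe that a noiseless cycle acts on the sorted queue lengths as a rotation. In the rotating frame the system converges to a reflected Brownian motion, by an argument based on Tanaka's inequality [13] and related to the invariance principle of [14].

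### 1.2. Basic notation

For $\mathbf x\in\mathbb R^n$ we write $x_\Sigma=\sum_l x_l$ and $\bar x=x_\Sigma/n$, and $\|\mathbf x\|$ is the Euclidean norm. The all-ones vector is $\mathbf 1$, and $\mathbf e_j$ is the $j$-th unit vector. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the bounds $A_{\max},S_{\max},\mu_{\min},v_{\min},v_{\max}$ introduced below.

## 2. Queueing model and dispatching policy

### 2.1. Discrete-time queueing model

There are $n\ge2$ queues. In slot $t$, a batch of $A(t)\le nA_{\max}$ jobs arrives and joins one queue. The batch size has mean $n\lambda$ and variance $n\sigma_\lambda^2$. Server $l$ can then complete $S_l(t)\le S_{\max}$ jobs, with mean $\mu_l\ge\mu_{\min}>0$ and variance $\sigma_{\mu_l}^2$. These $n+1$ sequences are nonnegative, integer valued, i.i.d. in time, and mutually independent. If $A_l(t)$ is the number of jobs sent to queue $l$, then
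$$Q_l(t+1)=[Q_l(t)+A_l(t)-S_l(t)]^+=Q_l(t)+A_l(t)-S_l(t)+U_l(t),$$
where $U_l(t)$ is the unused service. We set
$$\epsilon=\sum_{l=1}^n\mu_l-n\lambda,\qquad v=\sigma_\lambda^2+\frac1n\sum_{l=1}^n\sigma_{\mu_l}^2,$$
and assume throughout that $0<v_{\min}\le v\le v_{\max}$.

### 2.2. The $k$-SLQ-$d$ policy

Fix $k\ge1$ and $1\le d\le n-1$, and let
$$m=n-d,\qquad T=km,\qquad b=kn\lambda .$$
Time is divided into *cycles* of $T$ slots. At the start of a cycle, the $d$ longest queues are marked as *skipped*, with ties broken at random. The other $m$ queues are *active*, and they receive the batches of the cycle in Round-Robin order. Each active queue thus gets $k$ batches, or $b$ jobs on average. The policy uses $2/(\lambda T)$ messages per job.

We work under the following condition, with a margin $\gamma\in(0,1)$:
$$0<\epsilon\le \frac{n\mu_{\min}}2,\qquad (n-d)\max_l\mu_l\le(1-\gamma)\,n\lambda. \tag{1}$$
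For fixed $n$, the hypothesis $(n-d)\max_l\mu_l<\sum_l\mu_l$ of [1] implies (1) for some $\gamma$ and all small $\epsilon$. For growing $n$, the order estimates in [1] also treat this margin as a constant.

By [1, Corollary 3.2], the queue lengths at the starts of cycles have a stationary distribution under (1). We start the system from such a distribution, and write $\mathbf Q$ for the queue length vector in a uniformly chosen slot of a cycle. Every stable policy satisfies $\mathbb E[\bar Q]\ge v/(2\epsilon)-S_{\max}/2$, by comparison with a pooled server [3, Lemma 5]. We therefore define the *excess*
$$\mathcal E=\mathbb E[\bar Q]-\frac v{2\epsilon}.$$
A sequence of systems is *asymptotically delay optimal* if $\epsilon\,\mathcal E\to0$. Finally, we put $\omega=2\epsilon b/v$, the ratio of $b$ to the pooled mean queue length.

## 3. Main results

### 3.1. Order of the excess queue length

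**Theorem 3.1.** *Suppose that (1) holds. Then*
$$c_\gamma\,nk-C_\gamma\ \le\ \mathcal E\ \le\ \frac{C}{\gamma^3}\,n\left(k+\frac{\log(1/\gamma)}{\log n}\right).$$
*The positive constants $c_\gamma$ and $C_\gamma$ may depend on $\gamma$. None of the constants depends on $n$, $k$, $d$ or $\epsilon$.*

The proof uses exponential drift bounds over one cycle, and is given in Section 5.

The upper bound does not grow as $\epsilon$ decreases. It also shows how $d$ should be chosen. For a given period $T$, and hence a given message rate, we have $nk=nT/(n-d)$. So for large $n$, using JSQ for a whole cycle ($d=n-1$) costs a factor of order $n$ more than skipping a fixed fraction of the queues that satisfies (1).

### 3.2. Exact asymptotics in classical heavy traffic

Let $g=\gcd(n,d)$ and
$$G=\Big\{\mathbf x\in\mathbb R^n:\ x_1\le\dots\le x_n\le x_1+1,\quad x_{jg+1}\ge \tfrac{jg}{n}\ \text{ for }0\le j<\tfrac ng\Big\}.$$
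The coordinatewise smallest point of $G$ is $\mathbf x^*$, where $x_i^*=\frac gn\lfloor (i-1)/g\rfloor$.

Let $V_1=0$, and let $V_2\le\dots\le V_n$ be the order statistics of $n-1$ independent uniform variables on $[0,1]$. Define
$$H=\bar V+\max_{0\le j<n/g}\Big(\frac{jg}n-V_{jg+1}\Big),\qquad h(\omega)=\frac{\mathbb E[He^{-\omega H}]}{\mathbb E[e^{-\omega H}]}.$$
Thus $H$ is the mean of the coordinates of the lowest translate $\mathbf V+t\mathbf 1$ that lies in $G$. The function $h$ is continuous, and decreases from $h(0)=\mathbb E[H]$ to $h(\infty)=\operatorname{ess\,inf}H=\bar x^*=(n-g)/(2n)$.

**Theorem 3.2.** *Fix $n$ and $d$, and suppose that all servers have the same fixed service distribution. Let $\epsilon\to0$ and $k\to\infty$, at arbitrary relative rates. Then*
$$\mathbb E[\bar Q]=\frac v{2\epsilon}+kn\lambda\,\big(h(\omega)+o(1)\big). \tag{2}$$
*Moreover, let $\mathbf X$ be the steady-state queue length vector at the start of a cycle, sorted increasingly and divided by $b$.*

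1. *If $\omega\to\omega_*\in(0,\infty)$, then $\mathbf X$ converges in distribution to the law on $G$ with density proportional to $e^{-\omega_*\bar x}$.*
2. *If $\omega\to\infty$, then $\mathbf X\to\mathbf x^*$ in probability.*

The proof is given in Section 6.

Equation (2) covers three regimes. When $\epsilon k\to0$, it gives the leading correction to the pooled value. When $\omega\to\omega_*\in(0,\infty)$, the delay is $1+\omega_*h(\omega_*)$ times the pooled one in the limit. When $\epsilon k\to\infty$, it gives $\mathbb E[\bar Q]\sim k\lambda(n-g)/2$.

### 3.3. A closed form for coprime $n$ and $d$

Let $I_n(q)$ be the generating polynomial of labelled trees on $n$ vertices counted by inversions. The first cases are $I_2=1$, $I_3=2+q$ and $I_4=6+6q+3q^2+q^3$.

**Corollary 3.3.** *In the setting of Theorem 3.2, suppose that $\gcd(n,d)=1$ and $\omega\to\omega_*\in(0,\infty)$. With $q=e^{-\omega_*/n^2}$,*
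$$\frac{2\epsilon}v\,\mathbb E[\bar Q]\ \longrightarrow\ n+\frac{(n-1)\,\omega_*}{2n}+\frac{\omega_*}{n^2}\left(\frac{qI_n'(q)}{I_n(q)}-\frac{(n-1)q}{1-q}\right).$$

The proof is given in Section 7.

The limit tends to $1$ as $\omega_*\to0$. For large $\omega_*$ it is $n+(n-1)\omega_*/(2n)+o(1)$. The first term is the cost of $n$ unpooled queues, and the second comes from the sawtooth that the policy creates in each queue.

The simulations in [1] compare $k$-SLQ-$1$ with $k(n-1)$-SLQ-$(n-1)$, which have the same message rate. Both have $g=1$. For identical servers, (2) shows that the ratio of the second excess to the first converges to exactly $n-1$ when $k\to\infty$ and $\epsilon k\to0$.

## 4. Many-server heavy traffic

Since the constants of Theorem 3.1 do not depend on $n$, the many-server results follow by multiplying its bounds by $\epsilon$.

**Corollary 4.1.** *Consider a sequence of systems with $n\to\infty$ that satisfy (1) with a fixed $\gamma$. Then $k$-SLQ-$d$ is asymptotically delay optimal if and only if $\epsilon nk\to0$.*

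For constant $k$, the requirement $\epsilon\in o(n^{-11})$ of [1] becomes $\epsilon\in o(n^{-1})$, and this cannot be weakened. If $d/n$ stays away from $1$, the policy is delay optimal exactly when $\epsilon$ is negligible compared with the number of messages per job.

The upper bound also applies when the margin vanishes. If all service rates equal $\mu$ and $\epsilon\le\mu/2$, then (1) holds with $\gamma=1/(2n)$ for every $d\ge1$. Hence $\mathcal E\le Cn^4k$, and even $k$-SLQ-$1$ is delay optimal when $\epsilon kn^4\to0$. We do not claim that this last exponent is sharp.

## 5. Proof of Theorem 3.1

Condition (1) gives $\mu_{\min}/2\le\lambda\le S_{\max}$, so $c\,nk\le b\le C\,nk$. Let $p=m/n$, so that $T/b=p/\lambda$.

### 5.1. The average queue length at idle times

Let $A,\mathbf S,\mathbf U$ belong to the slot in which $\mathbf Q$ is observed, and let $\mathbf Q^+$ be the next state. It has the same law as $\mathbf Q$. Define a random variable $Y$ by
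$$\mathbb P(Y\in\cdot\,)=\epsilon^{-1}\,\mathbb E\big[U_\Sigma\,\mathbb 1\{\bar Q^+/b\in\cdot\,\}\big].$$

**Lemma 5.1.** *We have $\mathbb E[U_\Sigma]=\epsilon$, so $Y$ is well defined, and*
$$b\,\mathbb E[Y]-S_{\max}/2\le\mathcal E\le b\,\mathbb E[Y]. \tag{3}$$
*Moreover, for every slot $t$ and every $\beta\in(0,1]$,*
$$\mathbb E\big[e^{-\beta\bar Q(t)/b}\big]\le \frac{C\omega}{\omega+\beta}\le\frac{C\epsilon b}\beta. \tag{4}$$

*Proof.* Let $\varphi(s)=\mathbb E[e^{s(S_\Sigma-A)}]$. Since $Q_\Sigma^+-U_\Sigma=Q_\Sigma+A-S_\Sigma$, we have for $s>0$
$$(\varphi(s)-1)\,\mathbb E\big[e^{-sQ_\Sigma}\big]=\mathbb E\big[e^{-sQ_\Sigma^+}(e^{sU_\Sigma}-1)\big]. \tag{5}$$
Dividing by $s$ and letting $s\downarrow0$ gives $\mathbb E[U_\Sigma]=\epsilon$. Expanding to the next order gives
$$\epsilon\,\mathbb E\Big[\frac{1-e^{-sQ_\Sigma}}s\Big]=\mathbb E\Big[U_\Sigma\frac{1-e^{-sQ_\Sigma^+}}s\Big]+\frac{nv+\epsilon^2-\mathbb E[U_\Sigma^2]}2+o(1).$$
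By monotone convergence, $\mathcal E=b\,\mathbb E[Y]-\operatorname{Var}(U_\Sigma)/(2n\epsilon)$, where both sides may a priori be infinite. Since $\operatorname{Var}(U_\Sigma)\le nS_{\max}\epsilon$, this proves (3).

Now take $s=\beta/(nb)$. Then $|s(S_\Sigma-A)|\le C$, so $\varphi(s)-1\ge s\epsilon+cs^2nv$. The right side of (5) is at most $Cs\epsilon$. This proves (4) for the uniformly chosen slot. It extends to each fixed slot, because $\bar Q(t)/b$ varies by at most $C$ within a cycle. ∎

### 5.2. Dynamics over one cycle

Let $\mathbf x$ and $\mathbf x'$ be the queue length vectors at the start and at the end of a cycle, divided by $b$. Let $\xi_l=1$ if queue $l$ is active, and $\xi_l=0$ otherwise. Let $\theta=\theta(\mathbf x)$ be the $m$-th smallest coordinate of $\mathbf x$. Active queues have $x_l\le\theta$, and skipped queues have $x_l\ge\theta$. Put
$$p_l=\frac Tb\Big(\mu_l-\frac\epsilon n\Big),\qquad \kappa=\frac{T\epsilon}{nb},\qquad w_l=\xi_l+p .$$
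Then
$$x_l'=x_l+\xi_l-p_l-\kappa+\zeta_l+u_l. \tag{6}$$
Here $bu_l$ is the unused service of the cycle, and $b\zeta_l$ is the centered difference between arrivals and potential services. Given $\mathbf x$ and the schedule of the cycle, the variables $\zeta_l$ are independent. We write $\mathbb E_{\mathbf x}$ for the corresponding conditional expectation.

By (1), we have $\sum_lp_l=m$, $p_l\ge cp$, and $p_l+\kappa\le\min\{1-\gamma,Cp\}$. Together with the bounds on arrivals and services, this gives the following facts.

- **(F1)** $|\xi_l-p_l|\ge c\gamma w_l$, $\ |\xi_l-p_l+\zeta_l|\le Cw_l$, and $0\le u_l\le Cp$.
- **(F2)** $|\bar x'-\bar x|\le Cp$ and $x_l'\ge x_l-Cp$. Hence $\theta(\mathbf x')\ge\theta(\mathbf x)-Cp$.
- **(F3)** If $u_l>0$, then $x_l\le C$ and $x_l'\le C$.

Let $\Lambda=\frac{\mu_{\min}}{4A_{\max}}\,k\log n$. Note that $\Lambda\ge c$, and that any bound of the form $Cnb$ is at most $e^{C\Lambda}$.

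**Lemma 5.2.** *For $|s|\le\Lambda$, we have $\log\mathbb E_{\mathbf x}[e^{s\zeta_l}]\le Cs^2w_l/\Lambda$.*

*Proof.* A centered variable $Z$ with $|Z|\le M$ satisfies $\log\mathbb E[e^{tZ}]\le\frac12t^2\operatorname{Var}(Z)e^{|t|M}$. We apply this with $t=s/b$.

For a batch, $M=nA_{\max}$ and $|t|M\le\frac12\log n$. So the $k$ batches of an active queue contribute at most $Ck(s/b)^2n^{3/2}\le Cs^2/(k\sqrt n)$. The $T$ potential services contribute at most $CT(s/b)^2\le Cps^2/(kn)$. ∎

### 5.3. Upper bound

Let $\eta=c_1\gamma$, where $c_1\le1$ is a small constant, and define
$$\Phi(\mathbf x)=\min_{z\in\mathbb R}\ \frac1n\sum_{l=1}^n\cosh\big(\eta(x_l-z)\big).$$
From now on, $z$ denotes the minimizer. Write
$$\mathrm{ch}_l=\cosh(\eta(x_l-z)),\qquad \mathrm{sh}_l=\sinh(\eta(x_l-z)),\qquad \mathrm{sh}_*=\sinh(\eta(\theta-z)).$$
Then $\sum_l\mathrm{sh}_l=0$ and $z\ge0$. We call $\mathbf x$ *balanced* if $\Phi(\mathbf x)\le2$ and $|\mathrm{sh}_*|\le1$.

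**Lemma 5.3.** *If $c_1$ is small enough and $\mathbf x$ is not balanced, then*
$$\mathbb E_{\mathbf x}\big[\Phi(\mathbf x')^\Lambda\big]\le e^{-c\gamma^2p\Lambda}\,\Phi(\mathbf x)^\Lambda .$$

*Proof.* We bound $\Phi(\mathbf x')$ by using the center $z-\kappa$. If $u_l>0$, then $y=x_l'-z+\kappa\le C$ by (F3), and convexity gives
$$\cosh(\eta y)-\cosh(\eta(y-u_l))\le\eta u_l\sinh(\eta y)\le C\eta^2w_l .$$
By (6), (F1) and Taylor's formula, it follows that
$$\Phi(\mathbf x')\le\Phi(\mathbf x)+\frac\eta n\sum_l\mathrm{sh}_l\,(\xi_l-p_l+\zeta_l)+\frac{C\eta^2}n\sum_lw_l\,\mathrm{ch}_l .$$
We now use $y^\Lambda\le e^{\Lambda(y-1)}$, and apply Lemma 5.2 with $s_l=\Lambda\eta\,\mathrm{sh}_l/(n\Phi(\mathbf x))$. Since $|\mathrm{sh}_l|\le\mathrm{ch}_l\le n\Phi(\mathbf x)$, we have $|s_l|\le\eta\Lambda$ and $s_l^2/\Lambda\le\Lambda\eta^2\mathrm{ch}_l/(n\Phi(\mathbf x))$. Therefore
$$\log\mathbb E_{\mathbf x}\Big[\frac{\Phi(\mathbf x')^\Lambda}{\Phi(\mathbf x)^\Lambda}\Big]\le\frac{\Lambda\eta}{\Phi(\mathbf x)}\Big(\frac1n\sum_l\mathrm{sh}_l\,(\xi_l-p_l)+\frac{C\eta}n\sum_lw_l\,\mathrm{ch}_l\Big). \tag{7}$$

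Let $M=\frac1n\sum_lw_l|\mathrm{sh}_l-\mathrm{sh}_*|$. The numbers $\xi_l-p_l$ sum to zero, and each has the sign opposite to that of $\mathrm{sh}_l-\mathrm{sh}_*$. Hence, by (F1),
$$\frac1n\sum_l\mathrm{sh}_l\,(\xi_l-p_l)=-\frac1n\sum_l|\xi_l-p_l|\,|\mathrm{sh}_l-\mathrm{sh}_*|\le-c\gamma M .$$

Since $\sum_l\mathrm{sh}_l=0$, the average of $|\mathrm{sh}_l-\mathrm{sh}_*|$ is at least $|\mathrm{sh}_*|$. By the triangle inequality, it is then also at least half the average of $|\mathrm{sh}_l|$, and so at least $(\Phi(\mathbf x)-1)/2$. As $w_l\ge p$ and $\mathbf x$ is not balanced,
$$M\ge p\max\{|\mathrm{sh}_*|,\ 1/2,\ \Phi(\mathbf x)/4\}.$$
The average of the $w_l$ is $2p$, so
$$\frac1n\sum_lw_l\,\mathrm{ch}_l\le2p(1+|\mathrm{sh}_*|)+M\le7M .$$
For small $c_1$, the bracket in (7) is thus at most $-c\gamma M\le-c\gamma p\,\Phi(\mathbf x)/4$. ∎

**Proposition 5.4.** *For all $y\ge0$, we have $\mathbb P(Y>y)\le\gamma^{-7}\exp\big(\Lambda(C-c\gamma^3y)\big)$.*

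*Proof.* We use the following comparison theorem [15, Theorem 14.3.7]. If $F,f\ge0$, $\alpha\in(0,1)$ and $\mathbb E_{\mathbf x}[F(\mathbf x')]\le(1-\alpha)F(\mathbf x)+f(\mathbf x)$, then $\mathbb E[F]\le\mathbb E[f]/\alpha$ in steady state. Let $\rho=c_2\gamma$ and $K=c_3\gamma^2\Lambda$, with small constants $c_2,c_3\le1/2$.

*Step 1: the threshold.* Let $\Psi(\mathbf x)=\Phi(\mathbf x)^\Lambda e^{K(\rho\bar x-\theta)}$. By (F2), the second factor grows by a factor of at most $e^{CKp}$ in a cycle. For small $c_3$, Lemma 5.3 therefore gives $\mathbb E_{\mathbf x}[\Psi(\mathbf x')]\le e^{-c\gamma^2p\Lambda}\Psi(\mathbf x)$ when $\mathbf x$ is not balanced.

When $\mathbf x$ is balanced, $|\theta-z|\le1/\eta$, and $|\bar x-z|\le2/\eta$ by Jensen's inequality. Also $\Phi(\mathbf x')\le C$, since each coordinate moves by at most $C$. Hence $\Psi(\mathbf x')\le e^{C\Lambda}e^{-K\bar x/2}$.

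We apply the comparison theorem with $\alpha\ge c\gamma^2/n$, and then (4) with $\beta=\min\{1,K/2\}\ge c\gamma^2$. Since $\Phi\ge1$, we get
$$\mathbb E\big[e^{K(\rho\bar x-\theta)}\big]\le\mathbb E[\Psi]\le\gamma^{-4}e^{C\Lambda}\epsilon. \tag{8}$$

*Step 2: a single queue.* Let $F_l(\mathbf x)=e^{K(\rho\bar x-x_l)}$. If queue $l$ is active, then $x_l'\ge x_l+\gamma+\zeta_l$. By (F2) and Lemma 5.2, for small $c_2$ and $c_3$,
$$\mathbb E_{\mathbf x}[F_l(\mathbf x')]\le F_l(\mathbf x)\exp\big(K(C\rho-\gamma+CK/\Lambda)\big)\le e^{-\gamma K/2}F_l(\mathbf x).$$
If queue $l$ is skipped, then $x_l\ge\theta$, so $F_l(\mathbf x')\le e^{CK}e^{K(\rho\bar x-\theta)}$. The comparison theorem, with $\alpha\ge c\gamma^3$, and (8) give
$$\mathbb E[F_l]\le\gamma^{-7}e^{C\Lambda}\epsilon .$$

*Step 3: idle slots.* Suppose that $U_l>0$ and $\bar Q^+/b>y$ in some slot. At the start of that cycle, $x_l\le C$ and $\bar x\ge y-C$, so $F_l(\mathbf x)\ge e^{K\rho y-CK}$. By Markov's inequality,
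$$\mathbb P(Y>y)\le\frac{S_{\max}}\epsilon\sum_le^{CK-K\rho y}\,\mathbb E[F_l]\le\gamma^{-7}e^{C\Lambda-K\rho y}.\qquad∎$$

Integrating this tail bound gives $\mathbb E[Y]\le C\gamma^{-3}\big(1+\log(1/\gamma)/\Lambda\big)$. The upper bound of Theorem 3.1 now follows from (3).

### 5.4. Lower bound

In this subsection, constants may depend on $\gamma$, and the stationary process is extended to negative times. Fix a slot $t$. We will find a deterministic slot $s$ with $0<t-s\le Cb$ such that $Q_\Sigma(t)\ge\Xi$. Here, given the history at $s$, the variable $\Xi$ is a sum of $t-s$ independent terms bounded by $Cn$, and has mean at least $2c_4nb$ for a constant $c_4\in(0,1)$.

**Case 1:** $m\le n\lambda/(8S_{\max})$. Let $L=\lfloor b/(4S_{\max})\rfloor\ge b/(8S_{\max})$ and $s=t-L$. The slots $s,\dots,t-1$ meet at most $L/T+2$ cycles. So at most $L/k+2m\le n\lambda/(2S_{\max})$ queues receive jobs in these slots, and those queues complete at most $Ln\lambda/2$ jobs. We take
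$$\Xi=\sum_{i=s}^{t-1}\big(A(i)-n\lambda/2\big).$$

**Case 2:** $m>n\lambda/(8S_{\max})$. Now $cb\le T\le Cb$. Write $t=rT+j$ with $0\le j<T$. Let $s=rT$ if $j\ge\gamma T$, and $s=(r-1)T$ otherwise. Let $B$ be the active set chosen at $s$, and take
$$\Xi=\sum_{i=s}^{\min\{t,\,s+T\}-1}A(i)-\sum_{i=s}^{t-1}\sum_{l\in B}S_l(i).$$
By (1), its mean is at least $j\gamma n\lambda$ in the first situation, and at least $Tn\lambda\,(1-(1+\gamma)(1-\gamma))$ in the second. Both are at least $\gamma^2Tn\lambda$.

In both cases, Hoeffding's inequality bounds the conditional probability of $\{\bar Q(t)\le c_4b\}$ by $e^{-cb}$. This event also forces $\bar Q(s)\le c_4b+(t-s)S_{\max}\le Cb$, which has probability at most $C\epsilon b$ by (4). Therefore
$$\mathbb P(Y\le c_4)\le\frac{nS_{\max}}\epsilon\cdot C\epsilon b\,e^{-cb}\le Cb^2e^{-cb}.$$
When $b$ exceeds a constant, this gives $\mathbb E[Y]\ge c_4/2$, and (3) yields the lower bound. For smaller $b$, the lower bound follows from $\mathcal E\ge-S_{\max}/2$ by enlarging $C_\gamma$. ∎

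## 6. Proof of Theorem 3.2

In this section, constants may depend on $n$. For small $\epsilon$, condition (1) holds with $\gamma=1/(2n)$, and $p_l=p$ for all $l$. Since $h$ is continuous on $[0,\infty]$, we may pass to subsequences and assume that $\omega\to\omega_*\in[0,\infty]$.

### 6.1. A rotating frame

Let $\mathbf X(r)$ be the sorted version of $\mathbf Q(rT)/b$, with the active queues listed first. Define
$$R\mathbf x=(x_{m+1},\dots,x_n,\ x_1+1,\dots,x_m+1)-p\mathbf 1 .$$
Let $\mathbf a=(0,\frac1n,\dots,\frac{n-1}n)$. Then $R(\mathbf a+\boldsymbol\phi)=\mathbf a+R_0\boldsymbol\phi$, where $R_0$ shifts the coordinates cyclically by $m$. So $R$ is an isometry that preserves $\bar x$, and $R^n$ is the identity.

Let $G_0=\{0\le x_1\le\dots\le x_n\}$. In the coordinates $\boldsymbol\phi=\mathbf x-\mathbf a$, the set $G$ is given by $\phi_{j+1}\ge\phi_j-1/n$ for all $j$ modulo $n$, and $\phi_j\ge0$ for $j\equiv1\pmod g$. Since $\gcd(n,m)=g$, it follows that $G=\bigcap_rR^{-r}G_0$.

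Let $\psi(\mathbf y)$ be the minimum of all the numbers $(R^r\mathbf y)_i$ and $(R^r\mathbf y)_{j+1}-(R^r\mathbf y)_j$, over $0\le r<n$, $i\le n$ and $j<n$. The function $\psi$ is concave, $2$-Lipschitz and $R$-invariant. Moreover, $G=\{\psi\ge0\}$ and $\psi(\mathbf a+\mathbf 1)=1/n$.

Equation (6) becomes
$$\mathbf X(r+1)=\operatorname{sort}(\mathbf z+\mathbf u),\qquad\mathbf z=R\mathbf X(r)+\boldsymbol\Delta(r),$$
where $\boldsymbol\Delta(r)=\boldsymbol\zeta-\kappa\mathbf 1$, and the coordinates of $\boldsymbol\zeta$ and $\mathbf u$ are arranged as in $R$.

The *net input* of a queue over an interval is its arrivals minus its potential services. Let $\delta$ be $1/k$ plus the largest deviation of a net input from its mean, divided by $b$. The maximum is taken over all queues, and over all intervals contained in one of the cycles under consideration.

**Lemma 6.1.** *There is $\ell_r\ge0$ such that $\|\mathbf X(r+1)-\mathbf z\|\le2\ell_r$ and, for every $\mathbf y\in\mathbb R^n$,*
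$$\|\mathbf X(r+1)-\mathbf y\|^2\le\|\mathbf z-\mathbf y\|^2-2(\psi(\mathbf y)-\delta)\,\ell_r .$$

*Proof.* Sorting can only decrease partial sums, so
$$\mathbf X(r+1)=\mathbf z+\mathbf u+\sum_{j<n}t_j(\mathbf e_{j+1}-\mathbf e_j)$$
with $t_j\ge0$. Let $\ell_r=u_\Sigma+\sum_jt_j$, which gives the first claim. Sorting preserves the norm, so
$$\begin{aligned}\|\mathbf X(r+1)-\mathbf y\|^2&=\|\mathbf z+\mathbf u-\mathbf y\|^2-2\sum_jt_j(y_{j+1}-y_j)\\&\le\|\mathbf z-\mathbf y\|^2+2\langle\mathbf z+\mathbf u-\mathbf y,\mathbf u\rangle-2\psi(\mathbf y)\sum_jt_j .\end{aligned}$$
It remains to show that $z_i+u_i-y_i\le\delta-\psi(\mathbf y)$ whenever $u_i>0$.

A skipped queue that idles ends the cycle empty, so $z_i+u_i=0$, while $y_i\ge\psi(\mathbf y)$. An active queue that idles ends the cycle with its net input since its last idle slot. The mean net input over an interval is at most $b(1-p+1/k)$, so $z_i+u_i\le1-p+\delta$. For such a queue, $y_i-(1-p)$ is a coordinate of $R^{-1}\mathbf y$, and is therefore at least $\psi(\mathbf y)$. ∎

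Now define
$$\mathbf Z(r)=R^{-r}\mathbf X(r),\qquad\mathbf W(r)=\mathbf X(0)+\sum_{j<r}R_0^{-(j+1)}\boldsymbol\Delta(j).$$
Then $\mathbf Z(r)\in R^{-r}G_0$. With $\mathbf z_r=\mathbf Z(r)+\mathbf W(r+1)-\mathbf W(r)$, Lemma 6.1 gives $\|\mathbf Z(r+1)-\mathbf z_r\|\le2\ell_r$ and
$$\|\mathbf Z(r+1)-\mathbf y\|^2\le\|\mathbf z_r-\mathbf y\|^2-2(\psi(\mathbf y)-\delta)\,\ell_r\qquad\text{for all }\mathbf y. \tag{9}$$

### 6.2. Convergence to a reflected process

We let one cycle last $\tau=(1+\omega)Tv/b^2$ units of time. Then $\tau\to0$ and $1/\tau=O(k)$.

In cycle $r$, the active queues occupy the coordinates $rm+1,\dots,rm+m$ of $\mathbf Z$, modulo $n$. Each coordinate is therefore active in exactly $m$ out of any $n$ consecutive cycles. The increments of $\mathbf W$ have conditional mean $-\kappa\mathbf 1$, and conditional fourth moments of order $k^{-2}$. Their conditional covariance matrices are diagonal and deterministic, and average over $n$ cycles to $Tv/b^2$ times the identity.

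Suppose that $\mathbf X(0)\to\mathbf x$. By the martingale central limit theorem [16, Theorem 7.1.4], $\mathbf W(\lfloor t/\tau\rfloor)$ converges in distribution to
$$\mathbf w(t)=\mathbf x+\frac{\mathbf B(t)}{\sqrt{1+\omega_*}}-\frac{\omega_*}{1+\omega_*}\,\frac t{2n}\,\mathbf 1, \tag{10}$$
where $\mathbf B$ is a standard Brownian motion. For $\omega_*=\infty$ this means $\mathbf w(t)=\mathbf x-t\mathbf 1/(2n)$. Over a bounded time horizon, Hoeffding's inequality and a union bound over $O(k^3)$ intervals show that $\delta\to0$ in probability.

We use Tanaka's solution of the Skorokhod problem in a convex set [13]. For continuous $\mathbf w$ with $\mathbf w(0)\in G$, there is a unique continuous path $\Gamma\mathbf w=\mathbf w+\mathbf L$ in $G$ with the following properties: $\mathbf L(0)=0$, $\mathbf L$ has locally finite variation, and $\langle\mathbf y-\Gamma\mathbf w,d\mathbf L\rangle\ge0$ for all $\mathbf y\in G$. The map $\Gamma$ is continuous.

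**Lemma 6.2.** *Consider a sequence of realizations along which $\delta\to0$ and $\mathbf W(\lfloor t/\tau\rfloor)\to\mathbf w(t)$ uniformly on $[0,t_0]$, with $\mathbf w$ continuous. Then $\operatorname{dist}(\mathbf Z(\lfloor t/\tau\rfloor),G)\to0$ uniformly on compact subsets of $(0,t_0]$. If $\mathbf w(0)\in G$, then $\mathbf Z(\lfloor t/\tau\rfloor)\to\Gamma\mathbf w(t)$ uniformly on $[0,t_0]$.*

*Proof. Step 1: the total push is bounded.* Split $[0,t_0]$ into a bounded number of intervals on which $\mathbf W$ eventually oscillates by at most $1/(8n)$. On an interval starting at cycle $r_0$, let $\mathbf y(r)=\mathbf a+\mathbf 1+\mathbf W(r)-\mathbf W(r_0)$. Then $\psi(\mathbf y(r))\ge3/(4n)$. Once $\delta\le1/(4n)$, applying (9) to $\mathbf y(r+1)$ gives
$$\|\mathbf Z(r+1)-\mathbf y(r+1)\|^2\le\|\mathbf Z(r)-\mathbf y(r)\|^2-\ell_r/n .$$
Hence $\mathbf Z$ stays bounded, and $\sum_r\ell_r\le J$ for a constant $J$ that does not change along the sequence.

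*Step 2: $\mathbf Z$ stays near $G$.* Fix $N$, and group the cycles into blocks of $n$. Let $r\ge(N+1)n$. One of the last $N$ complete blocks before $r$ has $\sum_j\ell_j\le J/N$. In that block, $\mathbf Z$ moves by at most $2J/N+o(1)$ and visits each of the sets $R^{-j}G_0$. At its first cycle $r_0$, we thus have $\psi(\mathbf Z(r_0))\ge-4J/N-o(1)$.

Since $\psi$ is concave and $\mathbf Z$ is bounded, moving $\mathbf Z(r_0)$ towards $\mathbf a+\mathbf 1$ produces a point $\mathbf y\in G$ within distance $J'/N+o(1)$. Here $J'$ does not depend on $N$. We apply (9) with this $\mathbf y$ over the at most $(N+1)n$ cycles from $r_0$ to $r$. The increments of $\mathbf W$ and the terms $\delta\ell_j$ are $o(1)$, so
$$\operatorname{dist}(\mathbf Z(r),G)\le J'/N+o(1).$$
As $N$ is arbitrary, the first claim follows. If $\mathbf w(0)\in G$, the same argument with $r_0=0$ and $\mathbf y=\mathbf w(0)$ covers the first $(N+1)n$ cycles. The distance to $G$ then vanishes uniformly on $[0,t_0]$.

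*Step 3: comparison with $\Gamma\mathbf w$.* Let $\delta'\to0$ bound both $\|\mathbf W(\lfloor t/\tau\rfloor)-\mathbf w(t)\|$ and $\operatorname{dist}(\mathbf Z(\lfloor t/\tau\rfloor),G)$ on $[0,t_0]$. Put
$$\mathbf D(t)=(\mathbf Z-\mathbf W)(\lfloor t/\tau\rfloor)-\mathbf L(t).$$
Then $\mathbf D(0)=0$, and $\mathbf D+\Gamma\mathbf w$ is within $2\delta'$ of $G$. Between multiples of $\tau$, we therefore have
$$d\|\mathbf D\|^2=-2\langle\mathbf D,d\mathbf L\rangle\le4\delta'\,d|\mathbf L|,$$
where $|\mathbf L|$ is the total variation of $\mathbf L$. At $t=(r+1)\tau$, apply (9) with $\mathbf y=\mathbf W(r+1)+\mathbf L(t)$, for which $\psi(\mathbf y)\ge-2\delta'$. This gives
$$\|\mathbf D(t)\|^2\le\|\mathbf D(t-)\|^2+2(2\delta'+\delta)\,\ell_r .$$
Hence $\sup_t\|\mathbf D(t)\|^2\le4\delta'|\mathbf L|(t_0)+2(2\delta'+\delta)J\to0$. ∎

Let $P_t$ be the semigroup of the process $\Gamma\mathbf w$, with $\mathbf w$ as in (10).

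**Lemma 6.3.** *If $\omega_*<\infty$, every locally finite invariant measure of $P_t$ is a multiple of $e^{-\omega_*\bar x}d\mathbf x$ on $G$. If $\omega_*=\infty$, the only invariant probability measure is the point mass at $\mathbf x^*$.*

*Proof.* Let $\omega_*<\infty$. Normally reflected Brownian motion in a convex polyhedron, with covariance $\sigma^2I$ and constant drift $\mathbf c$, is reversible with respect to $e^{2\langle\mathbf c,\mathbf x\rangle/\sigma^2}d\mathbf x$. This is classical: see [17] for zero drift, to which a constant drift is added by Girsanov's theorem. For (10), this measure is $e^{-\omega_*\bar x}d\mathbf x$. A Harris recurrent process has only one $\sigma$-finite invariant measure up to a multiple [18], so it suffices to check Harris recurrence.

Every face of $G$ either has a normal orthogonal to $\mathbf 1$, or lies in a hyperplane $(R^r\mathbf x)_1=0$. On the latter faces, $\bar x\le1$. So while the mean of the coordinates exceeds $1$, it is a Brownian motion with nonpositive drift. The process therefore returns at arbitrarily large times to the compact set $G\cap\{\bar x\le1\}$.

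By continuity of $\Gamma$, from this set the process is in a fixed interior ball at time $1$ with probability bounded below. Near that ball it is a free Brownian motion, so its law at time $2$ dominates a fixed multiple of Lebesgue measure on the ball. Harris recurrence follows.

Now let $\omega_*=\infty$. Every point of $G$ dominates $\mathbf x^*$ coordinatewise, so
$$d\|\Gamma\mathbf w-\mathbf x^*\|^2\le-\tfrac1n\langle\mathbf 1,\Gamma\mathbf w-\mathbf x^*\rangle\,dt\le-\tfrac1n\|\Gamma\mathbf w-\mathbf x^*\|\,dt .$$
Hence every path converges to $\mathbf x^*$. ∎

### 6.3. The steady state

Let $\nu_\epsilon$ be the steady-state law of $\mathbf X(0)$, multiplied by $(1+\omega)/\omega$. This normalization lets us include the case $\omega_*=0$. By (4), $\int e^{-\beta\bar x}d\nu_\epsilon\le C/\beta$ for $\beta\in(0,1]$. Along a subsequence, there is thus a locally finite measure $\nu$ on $G_0$ such that $e^{-\beta\bar x}\nu_\epsilon\to e^{-\beta\bar x}\nu$ weakly for every $\beta>0$.

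*Invariance of $\nu$.* Fix $t>0$, and a continuous function $f$ with compact support. Let $r=n\lfloor t/(n\tau)\rfloor$, so that $\mathbf X(r)=\mathbf Z(r)$. Put $f_\epsilon(\mathbf x)=\mathbb E[f(\mathbf X(r))\mid\mathbf X(0)=\mathbf x]$. Stationarity gives $\int f\,d\nu_\epsilon=\int f_\epsilon\,d\nu_\epsilon$.

We have $\bar X(r)\ge\bar W(r)$ and $|f|\le Ce^{-\bar x}$. Also $\log\varphi(1/(nb))\le C(\epsilon/b+b^{-2})$ and $rT\le tb^2/((1+\omega)v)$. Therefore, with constants depending on $f$ and $t$,
$$|f_\epsilon(\mathbf x)|\le Ce^{-\bar x}\,\varphi(1/(nb))^{rT}\le Ce^{-\bar x}.$$
This bound allows us to pass to the limit in $\int f_\epsilon\,d\nu_\epsilon$ by the extended continuous mapping theorem.

If $f$ vanishes on $G$, then (10) and Lemma 6.2 give $f_\epsilon(\mathbf x_\epsilon)\to0$ whenever $\mathbf x_\epsilon$ converges. So $\nu$ is carried by $G$. For general $f$, they give $f_\epsilon(\mathbf x_\epsilon)\to P_tf(\mathbf x)$ whenever $\mathbf x_\epsilon\to\mathbf x\in G$. Hence $\int f\,d\nu=\int P_tf\,d\nu$, and $\nu$ is invariant.

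If $\omega_*>0$, Theorem 3.1 gives $\mathbb E[\bar X(0)]\le1/\omega+C$. So the laws of $\mathbf X(0)$ are tight, and Lemma 6.3 proves statements 1 and 2 of the theorem.

*The excess.* Fix $\beta\in(0,1]$, and take $s=\beta/(nb)\to0$ in (5). We have $\varphi(s)-1=(1+o(1))\,s\epsilon\,(1+\beta/\omega)$. The right side of (5) is $(1+o(1))\,s\epsilon\,\mathbb E[e^{-\beta Y}]$. Therefore
$$\mathbb E[e^{-\beta Y}]=(1+o(1))\,\frac{\omega+\beta}\omega\,\mathbb E\big[e^{-\beta\bar Q/b}\big].$$

We next replace $\bar Q/b$ by $\bar X(0)$. In slot $j$ of the cycle, $\bar Q(j)/b=\bar X(0)+N_j+N_j'$, where $N_j$ comes from the net input and $N_j'$ from the unused service. The term $N_j$ is bounded and independent of $\mathbf X(0)$, with $\mathbb E|N_j|=o(1)$ uniformly in $j$. The term $N_j'$ is nonnegative, with $\mathbb E[N_j']\le C\epsilon$. Thus
$$\frac{1+\omega}\omega\,\Big|\mathbb E\big[e^{-\beta\bar Q/b}\big]-\mathbb E\big[e^{-\beta\bar X(0)}\big]\Big|\le o(1)\int e^{-\beta\bar x}d\nu_\epsilon+C\Big(\epsilon+\frac v{2b}\Big)\to0 .$$
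It follows that
$$\mathbb E[e^{-\beta Y}]\to\frac{\omega_*+\beta}{1+\omega_*}\int e^{-\beta\bar x}d\nu, \tag{11}$$
where the fraction equals $1$ if $\omega_*=\infty$. In that case, (11) shows that $Y\to\bar x^*=h(\infty)$ in probability.

Let $\omega_*<\infty$. Write a point of $G$ as $\mathbf V+t\mathbf 1$ with $V_1=0$, and integrate over $t$. This gives
$$\int_Ge^{-\alpha\bar x}d\mathbf x=\frac{\mathbb E[e^{-\alpha H}]}{(n-1)!\,\alpha}\qquad\text{for }\alpha>0 .$$
By Lemma 6.3, the limit in (11) is therefore $c_*\mathbb E[e^{-(\omega_*+\beta)H}]$, with $c_*$ independent of $\beta$. Proposition 5.4 shows that $Y$ is tight, so letting $\beta\downarrow0$ gives $c_*=1/\mathbb E[e^{-\omega_*H}]$. Thus $Y$ converges in distribution to the law of $H$ tilted by $e^{-\omega_*H}$, whose mean is $h(\omega_*)$.

In both cases, Proposition 5.4 gives uniform integrability, so $\mathbb E[Y]\to h(\omega_*)$. Since $b\to\infty$, equation (2) follows from (3). ∎

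## 7. Proof of Corollary 3.3

Let $g=1$ and $\boldsymbol\phi=\mathbf V-\mathbf a$. Then $H=\bar a+\bar\phi-\min_j\phi_j$. We use the standard cycle lemma argument. The $n$ spacings of $\mathbf V$ on the unit circle are exchangeable, and shifting them cyclically does not change $H$. Almost surely, exactly one of the $n$ shifts puts the minimum of $\boldsymbol\phi$ in the first coordinate. Hence $H$ has the law of $\bar V$ conditioned on the event that $V_{j+1}\ge j/n$ for all $j$.

Let $V_1',\dots,V_{n-1}'$ be the unordered uniform variables. Write $n(1-V_i')=\pi_i-\chi_i$, with $\pi_i\in\{1,\dots,n\}$ and $\chi_i\in[0,1)$. The conditioning event says that the $i$-th smallest entry of $\boldsymbol\pi$ is at most $i$ for every $i$. In other words, $\boldsymbol\pi$ is a parking function of length $n-1$. Given this event, $\boldsymbol\pi$ is uniform over the $n^{n-2}$ parking functions, and the $\chi_i$ are independent uniform variables, independent of $\boldsymbol\pi$. With $D=\binom n2-\sum_i\pi_i$, we obtain
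$$H\overset{d}{=}\frac{n-1}{2n}+\frac{D+\chi_1+\dots+\chi_{n-1}}{n^2}.$$

Kreweras [19] proved that the sum of $q^D$ over all parking functions of length $n-1$ equals $I_n(q)$; see also [20], where $D$ is the total displacement in linear probing. With $q=e^{-\omega/n^2}$, it follows that
$$\mathbb E[e^{-\omega H}]=e^{-\omega(n-1)/(2n)}\,\frac{I_n(q)}{n^{n-2}}\left(\frac{1-q}{\omega/n^2}\right)^{n-1}.$$
Taking minus the logarithmic derivative gives
$$h(\omega)=\frac{n-1}{2n}+\frac{n-1}\omega+\frac1{n^2}\left(\frac{qI_n'(q)}{I_n(q)}-\frac{(n-1)q}{1-q}\right).$$
By (2), $2\epsilon\,\mathbb E[\bar Q]/v\to1+\omega_*h(\omega_*)$, which is the stated formula. ∎

## 8. Conclusion

Under condition (1) with a fixed margin, $k$-SLQ-$d$ adds an amount of order $nk$ to the pooled mean queue length, up to a bounded term. This identifies $\epsilon nk\to0$ as the exact condition for many-server delay optimality. For a fixed number of identical servers and $k\to\infty$, the added amount is asymptotic to $kn\lambda\,h(\omega)$ in heavy traffic.

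Two questions remain open. We have not found the exact constant for heterogeneous servers, where a cycle no longer acts on the sorted queue lengths as a rotation. We also do not know the sharp dependence on a vanishing margin, which governs $k$-SLQ-$1$ with many servers.

## References

[1] Y. Luo and M. Zubeldia. Heavy-traffic optimality of Skip-the-Longest-Queues in heterogeneous service systems. arXiv:2503.02982, 2025.

[2] Y. Luo and M. Zubeldia. Load balancing policies in heterogeneous systems: non-monotone stability and heavy-traffic optimality. arXiv:2510.14284, 2025.

[3] A. Eryilmaz and R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Systems* 72, 2012.

[4] D. Hurtado-Lange and S. T. Maguluri. Transform methods for heavy-traffic analysis. *Stochastic Systems* 10, 2020.

[5] D. Hurtado-Lange, S. M. Varma and S. T. Maguluri. Logarithmic heavy traffic error bounds in generalized switch and load balancing systems. arXiv:2003.07821, 2020.

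[6] D. Hurtado-Lange and S. T. Maguluri. Load balancing under Join the Shortest Queue: many-server heavy-traffic asymptotics. arXiv:2004.04826, 2020.

[7] X. Zhou and N. Shroff. A note on load balancing in many-server heavy-traffic regime. arXiv:2004.09574, 2020.

[8] M. Mitzenmacher. How useful is old information? *IEEE Trans. Parallel Distrib. Syst.* 11, 2000.

[9] P. Doldo and J. Pender. Queues with updating information: finding the amplitude of oscillations. arXiv:2104.13350, 2021.

[10] M. van der Boor, S. Borst and J. van Leeuwaarden. Hyper-scalable JSQ with sparse feedback. arXiv:1903.02337, 2019.

[11] G. Mendelson and K. Xu. Load balancing using sparse communication. arXiv:2206.02410, 2022.

[12] Y. Peres, K. Talwar and U. Wieder. Graphical balanced allocations and the $(1+\beta)$-choice process. *Random Structures & Algorithms* 47, 2015.

[13] H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Math. J.* 9, 1979.

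[14] W. Kang and R. J. Williams. An invariance principle for semimartingale reflecting Brownian motions in domains with piecewise smooth boundaries. *Ann. Appl. Probab.* 17, 2007.

[15] S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*, 2nd edition. Cambridge University Press, 2009.

[16] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[17] Y. Saisho and H. Tanaka. On the symmetry of a reflecting Brownian motion defined by Skorohod's equation for a multi-dimensional domain. *Tokyo J. Math.* 10, 1987.

[18] J. Azéma, M. Kaplan-Duflo and D. Revuz. Mesure invariante sur les classes récurrentes des processus de Markov. *Z. Wahrsch. Verw. Gebiete* 8, 1967.

[19] G. Kreweras. Une famille de polynômes ayant plusieurs propriétés énumératives. *Period. Math. Hungar.* 11, 1980.

[20] P. Flajolet, P. Poblete and A. Viola. On the analysis of linear probing hashing. *Algorithmica* 22, 1998.
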